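# The error floor of convex recovery from hierarchical measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical measurement operator encodes each block of a signal separately and mixes the results over $M$ slots. If its hierarchical restricted isometry (HiRIP) constant $\delta$ is below an absolute threshold, hierarchical hard thresholding recovers every signal with $s$ active sparse blocks. We ask how many slots a convex program needs in order to give the same guarantee. For every mixing matrix with $M\lesssim\delta^2s$ rows, and blocks that are long enough, no convex regularizer chosen independently of the block operators gives it. The smallest worst-case relative error is then of order exactly $\delta^{3/2}$, and an atomic norm attains this order. In the grouped random access model, where all $N$ blocks may be active, the floor disappears at $M\asymp\delta^2N$. It also disappears when the mixing matrix is a restricted isometry. In that case the HiLasso is exact, while basis pursuit can fail completely.

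**Keywords:** Hierarchical sparsity, HiRIP, convex regularization, HiLasso, grouped random access, Kadison–Singer problem

## 1. Introduction

### 1.1 Hierarchical signals and measurements

Sparse vectors can be recovered from few linear measurements by convex optimization or by iterative thresholding. Both approaches succeed under the same kind of hypothesis, namely that a restricted isometry (RIP) constant lies below an absolute threshold. We show that they separate for hierarchically sparse signals, and that the mixing matrix governs the separation.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. The norm $\|\cdot\|$ is Euclidean, and inner products are linear in the first argument. Fix $s\le N$ and $\sigma=(\sigma_1,\dots,\sigma_N)$. A vector $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb K^{n_i}$ is *$(s,\sigma)$-sparse* if at most $s$ blocks are non-zero and each $x_i$ has at most $\sigma_i$ non-zero entries. We write $\Sigma$ for the set of these vectors.

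**Definition 1** ([1]). The *hierarchical measurement operator* with mixing matrix $A=(a_1,\dots,a_N)\in\mathbb K^{M\times N}$ and block operators $B_i\in\mathbb K^{m\times n_i}$ is
$$Hx=\sum_{i=1}^N a_i\otimes B_ix_i .$$
We denote by $\delta(H)$ its HiRIP constant of order $(3s,3\sigma)$. This is the least $\delta$ such that $\big|\|Hv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $(3s,3\sigma)$-sparse $v$.

Ordinary RIP constants are written $\delta_t(\cdot)$. Since a scalar factor can be moved from $a_i$ to $B_i$, we assume $\|a_i\|=1$ unless stated otherwise.

If $\delta(H)<1/\sqrt3$, hierarchical hard thresholding pursuit (HiHTP) recovers every $x\in\Sigma$ from $Hx$ [3], [2, Thm. 1.1]. Groß, Flinth, Roth, Eisert and Wunder [1,2] give two routes to the HiRIP. In the first, $A$ and all $B_i$ have the RIP. In the second, incoherent block operators compensate for a mixing matrix with $M<s$ rows. Their *grouped random access* design needs the second route, because there $s=N$ and the number $M$ of slots should be much smaller than $N$.

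### 1.2 Convex decoders

A *regularizer* is a real-valued, convex, coercive function $R$ on the signal space. Its decoder is
$$\min_z R(z)\quad\text{subject to}\quad Hz=Hx. \tag{1}$$
Examples are basis pursuit and the HiLasso [4], which combines the $\ell_1$-norm with the sum of the Euclidean norms of the blocks. As in these examples, $R$ is chosen before the block operators. We do allow it to depend on $A$, $s$, $\sigma$ and $\delta$.

**Definition 2.** The *convex error* of the mixing matrix $A$ is
$$\mathcal E(A,\delta)=\inf_R\ \sup\ \frac{\|\hat x-x\|}{\|x\|}.$$
The supremum runs over all $m$, all block operators with $\delta(H)\le\delta$, all $x\in\Sigma\setminus\{0\}$ and all solutions $\hat x$ of (1).

For HiHTP, the corresponding error is zero for every $A$ and every $\delta<1/\sqrt3$. Our question is: *how many slots are needed for $\mathcal E(A,\delta)$ to vanish, and how large is it with fewer slots?*

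The closest earlier work concerns sparsity in levels, which is the case $s=N$, with unstructured operators. Bastounis and Hansen [5] showed that the RIP condition for $\ell_1$-minimization must deteriorate with the number of levels. Traonmilin and Gribonval [6] gave sufficient conditions for weighted $\ell_1$-norms. Traonmilin, Gribonval and Vaiter [7] optimized RIP guarantees over all convex regularizers for sparse and low-rank models, but only over weighted $\ell_1$-norms for sparsity in levels. The guarantees for the HiLasso in [4] are based on coherence. Barriers for general convex penalties are known for the asymptotic risk of regression with random designs [8,9]. To our knowledge, neither the best error of a convex program under the HiRIP nor its dependence on the mixing matrix has been determined.

## 2. Convex recovery from hierarchical measurements

The main result applies to every mixing matrix and every regularizer. We have not optimized the constants.

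**Theorem 2.1.** Let $0<\delta<1$ and $n_i\ge13\sigma_i/\delta$ for all $i$. Let $A\in\mathbb K^{M\times N}$ be any mixing matrix with
$$M\le10^{-6}\,\delta^2s .$$
For every regularizer $R$ there are block operators with $\delta(H)\le\delta$, and a non-zero $x\in\Sigma$, such that every solution of (1) obeys
$$\|\hat x-x\|\ge\frac{\delta^{3/2}}{4000}\,\|x\| .$$
Moreover, if some block operators with $m_0$ rows reach HiRIP constant at most $\delta$ together with $A$, then one can take $m\le m_0+39\,s\max_i\sigma_i/\delta$.

The last statement shows that the examples can be compressive, since the additional rows do not depend on the block lengths.

The exponent $3/2$ is optimal. Let $\|\cdot\|_\Sigma$ be the norm whose unit ball is the convex hull of the unit vectors in $\Sigma$ [6]. It is the hierarchical version of the $k$-support norm [10], and its dual norm is evaluated by one hierarchical thresholding step.

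**Theorem 2.2.** Let $H$ be any linear operator with $\delta(H)\le\delta$, and let $R=\|\cdot\|_\Sigma$. For every $x\in\Sigma$, every solution of (1) obeys
$$\|\hat x-x\|\le2\delta^{3/2}\|x\|.$$

Thus $\mathcal E(A,\delta)\asymp\delta^{3/2}$ throughout the range of Theorem 2.1, whatever the mixing matrix. For $\delta<1/\sqrt3$, HiHTP recovers the same signals exactly from the same measurements.

**Remark 1.** It matters that $R$ is chosen before the block operators. If $\delta(H)<1$, the gauge of $\operatorname{conv}\{u\in\Sigma:\|Hu\|=1\}$ recovers all of $\Sigma$, because the Euclidean ball is strictly convex and $H$ is injective on $\Sigma$. This gauge, however, comes with no evident way of evaluating it.

### 2.1 Removing the floor through the mixing matrix

With more slots the floor can disappear. Part (a) below covers the first route of [1], and part (b) covers time division. Both proofs use the standard argument of [14]. Part (b) is the estimate of [5,6] applied slot by slot, up to constants.

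**Proposition 2.3.** Every $x\in\Sigma$ is the unique solution of (1) in each of the following cases.

(a) We have $\delta_{3s}(A)\le1/5$ and $\delta_{3\sigma_i}(B_i)\le1/5$ for all $i$, and $R$ is the HiLasso penalty
$$R(z)=\sum_i\big(\sigma_i^{-1/2}\|z_i\|_1+\|z_i\|\big).$$
The columns of $A$ need not be normalized here.

(b) Each column of $A$ is a standard basis vector, and no basis vector occurs more than $L\le3s$ times. Further, $\delta(H)(1+\sqrt L)<1$ and $R(z)=\sum_i\sigma_i^{-1/2}\|z_i\|_1$.

For unit columns we have $\delta_{3\sigma_i}(B_i)\le\delta(H)$. Hence (a) gives $\mathcal E(A,1/5)=0$ for a normalized Gaussian mixing matrix with $M\gtrsim s\log(eN/s)$ rows, with high probability. For fixed $\delta\le 1/5$, Theorem 2.1 therefore identifies the required number of slots up to this logarithm. For grouped random access the answer is sharp in both $N$ and $\delta$.

**Corollary 2.4.** Let $s=N$, $0<\delta\le1/3$ and $n_i\ge13\sigma_i/\delta$ for all $i$.

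- If $M\le10^{-6}\delta^2N$, every mixing matrix has $\delta^{3/2}/4000\le\mathcal E(A,\delta)\le2\delta^{3/2}$.
- If $M\ge4\delta^2N$, balanced time division has $\mathcal E(A,\delta)=0$.

*Proof.* The first claim combines Theorems 2.1 and 2.2. For the second, take $L=\lceil N/M\rceil<1+1/(4\delta^2)$. Then $\delta(1+\sqrt L)<\frac13+\sqrt{\frac19+\frac14}<1$, so Proposition 2.3(b) applies. ∎

For this purpose, then, no mixing matrix saves more than a constant fraction of the slots used by time division.

Finally, the block term of the HiLasso in Proposition 2.3(a) cannot be dropped, even for Kronecker products of very good restricted isometries.

**Proposition 2.5.** For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For every $s$ there are real matrices $A,B$ with $\delta_{3s}(A),\delta_{3s}(B)\le\delta$, and a non-zero signal $x$ with $s$ active blocks, each $s$-sparse, such that for $H=A\otimes B$ every basis pursuit solution obeys
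$$\|\hat x-x\|\ge(1-C/\sqrt s)\,\|x\|.$$

## 3. Proofs

The proof of Theorem 2.1 occupies Sections 3.1–3.3. We split a set of blocks into $q\asymp\delta^{-2}$ groups and give the groups amplitudes $0,1,\dots,q-1$. We then lower all non-zero amplitudes by one and raise the empty group to the top. This permutes the amplitudes cyclically, so a convex function cannot increase at every such step.

If the new entries are placed at random among $k\asymp\delta^{-1}$ times as many positions, the expected step is spread out. It can then lie in the kernel of an operator with HiRIP constant $\delta$. Its size relative to the signal is of order $(kq)^{-1/2}\asymp\delta^{3/2}$.

### 3.1 Balanced groups of columns

Each group must be able to cancel the measurements of all the others. To arrange this we use the following theorem of Marcus, Spielman and Srivastava [11, Cor. 1.5]:

> If $\sum_iu_iu_i^*=\mathrm{Id}$ and $\|u_i\|\le\beta$ for all $i$, then the index set can be split into two parts, on each of which $\sum u_iu_i^*\preceq(1/\sqrt2+\beta)^2\,\mathrm{Id}$.

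The reweighting in the next proof is an idea of Cohen et al. [12], and the repeated halving follows [13].

**Lemma 3.1.** Let $q$ be a power of two with $144qM\le s$. There are a non-empty set $I\subseteq[s]$, weights $\alpha_i>0$ for $i\in I$, and a partition $I=J_0\cup\dots\cup J_{q-1}$ with the following properties. Write $\tilde a_i=\alpha_ia_i$ and $S_J=\sum_{i\in J}\tilde a_i\tilde a_i^*$.

(i) $S_{J_g}\succeq S_I/(4q)$ for every $g$.

(ii) The vectors $\tilde a_i$, $i\in I$, cannot be split into two non-empty families whose spans meet only in $0$.

*Proof.* Put $\varepsilon=1/(144q)$. For $\gamma>0$ and $\omega\in[0,1]^s$, define the scores
$$\ell_i=\omega_i\,a_i^*\Big(\gamma\,\mathrm{Id}+\sum_{j\le s}\omega_ja_ja_j^*\Big)^{-1}a_i .$$
Maximize $\sum_i\omega_i$ over the non-empty compact set on which all $\ell_i\le\varepsilon$. Raising $\omega_i$ does not raise any other score. So at a maximizer, each $i$ has $\omega_i=1$ or $\ell_i=\varepsilon$. Since $\sum_i\ell_i<M\le\varepsilon s$, some $\omega_i$ equals $1$.

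The inequality $\ell_i\le\varepsilon$ is equivalent to $\omega_ia_ia_i^*\preceq\varepsilon(\gamma\,\mathrm{Id}+\sum_j\omega_ja_ja_j^*)$. Let $\gamma\to0$ along a subsequence on which the maximizers converge. Taking $\alpha_i=\sqrt{\omega_i}$ on the support $I\ne\emptyset$ of the limit, we obtain
$$\tilde a_i\tilde a_i^*\preceq\varepsilon S_I\qquad(i\in I). \tag{2}$$

Among all non-empty subsets of $[s]$ with positive weights satisfying (2), choose one of least cardinality. Suppose (ii) fails. Conjugate (2) by a linear map that fixes the first span and annihilates the second. This gives (2) for the first family alone, contradicting minimality.

For (i), work on the range of $S_I$ and set $u_i=(\varepsilon S_I)^{-1/2}\tilde a_i$. Then $\|u_i\|\le1$ and $\sum_Iu_iu_i^*=144q\,\mathrm{Id}$. Suppose a subfamily has $W=\sum u_iu_i^*\succeq y^2\,\mathrm{Id}$ with $y\ge7$. Apply the quoted theorem to the vectors $W^{-1/2}u_i$, with $\beta=1/y$. Each of the two parts then satisfies
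$$\sum u_iu_i^*\succeq\Big(\frac12-\frac{\sqrt2}{y}-\frac1{y^2}\Big)W\succeq\frac{(y-2)^2}{2}\,\mathrm{Id}.$$
So one round replaces $y$ by $y'=(y-2)/\sqrt2$, and $y'+5\ge(y+5)/\sqrt2$.

Starting from $y=12\sqrt q$, we have $y\ge12\sqrt{q/2^j}-5\ge7$ after $j\le\log_2q$ rounds. The $q$ final parts satisfy $\sum u_iu_i^*\succeq49\,\mathrm{Id}\succeq\frac{144q}{4q}\,\mathrm{Id}$, which gives (i). ∎

### 3.2 Block operators with a prescribed kernel

Assume the hypotheses of Theorem 2.1. Choose a power of two $q$ with $2000\le q\delta^2<4000$, and put
$$p=q-1,\qquad k=\lceil12/\delta\rceil\le13/\delta .$$
Since $144qM\le s$, Lemma 3.1 applies, and we keep its notation. Let $\tilde A$ and $\tilde A_J$ be the matrices with columns $\tilde a_i$ for $i\in I$ and $i\in J$, respectively.

For $i\in I$, let $V_i$ be the span of the first $k\sigma_i$ coordinates of block $i$, and let $V=\bigoplus_{i\in I}V_i$. Let $\phi_i\in V_i$ be the unit vector with equal positive entries, and let $Q_i$ be the orthogonal projection of $V_i$ onto $\phi_i^\perp$.

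Fix an operator $H^0$ with mixing matrix $A$, block operators $B_i^0$ with $m_0$ rows, and $\delta(H^0)\le\delta$. One always exists: take isometries $B_i^0$ with mutually orthogonal ranges. Put $\mathcal N=V^\perp\cap\ker H^0$.

**Lemma 3.2.** Let $J$ be one of the groups $J_g$. Suppose $w\in V$ satisfies
$$w_i\ne0,\quad\|Q_iw_i\|\le\tfrac32\alpha_i\quad(i\in I),\qquad\quad|\langle w_j,\phi_j\rangle|\ge\frac{\alpha_jp}{2\sqrt k}\quad(j\in J). \tag{3}$$
Then there is a hierarchical operator $H$ with mixing matrix $A$ such that
$$\delta(H)\le\delta,\qquad\ker H=\mathbb Kw\oplus\mathcal N,\qquad m\le m_0+3\dim V.$$

*Proof.* **Step 1: an operator on $V$ that annihilates $w$.** By Lemma 3.1(i), $S_J$ is invertible on the range of $S_I$. The matrix $C=\tilde A_J^*S_J^{-1}\tilde A$ satisfies
$$\tilde A_JC=\tilde A,\qquad C^*C=\tilde A^*S_J^{-1}\tilde A\preceq4q\,\mathrm{Id}.$$
The vectors $d_i=Q_iw_i/\alpha_i\in V_i$ are mutually orthogonal and have norm at most $3/2$. For $v\in V$, define
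$$H'v=\sum_{i\in I}a_i\otimes Q_iv_i-\sum_{j\in J}\gamma_j\,a_j\otimes\sum_{i\in I}C_{ji}d_i,\qquad\gamma_j=\alpha_j\frac{\langle v_j,\phi_j\rangle}{\langle w_j,\phi_j\rangle}. \tag{4}$$
Since $\gamma_j$ is linear in $v_j$, this is a hierarchical operator whose block operators $B_i'$ map $V_i$ into $V$. For $v=w$, both terms in (4) equal $\sum_i\tilde a_i\otimes d_i$. Hence $H'w=0$.

Now let every $v_i$ be $3\sigma_i$-sparse, so that $|\langle v_i,\phi_i\rangle|\le\sqrt{3/k}\,\|v_i\|$. The first term of (4) has squared norm $\sum_i\|Q_iv_i\|^2$, which lies between $(1-\delta/4)\|v\|^2$ and $\|v\|^2$.

By (3), $|\gamma_j|\le2\sqrt3\,\|v_j\|/p$. Using the orthogonality of the $d_i$ and $\|a_j\|=1$, the second term of (4) has squared norm at most
$$\frac94\big\|A_J\operatorname{diag}(\gamma)\,C\big\|_F^2\le\frac94\cdot4q\sum_{j\in J}|\gamma_j|^2\le\frac{108q}{p^2}\|v\|^2\le\frac{\delta^2}{16}\|v\|^2 .$$
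Therefore
$$\big|\|H'v\|^2-\|v\|^2\big|\le\Big(\frac\delta4+\frac\delta2+\frac{\delta^2}{16}\Big)\|v\|^2\le\frac{13}{16}\delta\,\|v\|^2. \tag{5}$$

**Step 2: an operator on $V$ whose kernel is exactly $\mathbb Kw$.** Let $Z$ be a square matrix with range $\ker\tilde A$, and let $\zeta_i\in\mathbb K^I$ be its $i$-th row. Put $t_i=\langle v_i,w_i\rangle/\|w_i\|^2$ and
$$B_i''v_i=(v_i-t_iw_i,\ \alpha_it_i\zeta_i)\in V\oplus\mathbb K^I .$$
The resulting hierarchical operator $H''$ annihilates $v$ if and only if $v_i=t_iw_i$ for all $i$ and $\tilde A\operatorname{diag}(t)Z=0$. This holds when $v$ is a multiple of $w$.

Conversely, suppose it holds. Then $\operatorname{diag}(t)$ maps $\ker\tilde A$ into itself. So does the coordinate projection onto a level set $I'$ of $t$, because it is a polynomial in $\operatorname{diag}(t)$. Every linear relation among the $\tilde a_i$ thus restricts to a relation on $I'$. Hence the spans of the columns in $I'$ and in $I\setminus I'$ meet only in $0$. Lemma 3.1(ii) forces $I'=I$, so $v\in\mathbb Kw$.

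**Step 3: stacking.** Split a general signal as $v+v^\perp$ with $v\in V$ and $v^\perp\in V^\perp$. Use the block operators
$$B_i(v_i+v_i^\perp)=\big(B_i'v_i,\ \eta B_i''v_i,\ B_i^0v_i^\perp\big),$$
where $\eta>0$ and the first two components are zero for $i\notin I$. Then
$$\|H(v+v^\perp)\|^2=\|H'v\|^2+\eta^2\|H''v\|^2+\|H^0v^\perp\|^2 .$$
The kernel is as claimed. By (5), $\delta(H)\le\delta$ once $\eta$ is small enough. Finally, $m=m_0+2\dim V+|I|\le m_0+3\dim V$. ∎

### 3.3 Proof of Theorem 2.1

**Staircase signals.** Let $F_i\subset V_i$ consist of the vectors with $\sigma_i$ entries equal to $\sigma_i^{-1/2}$ and all other entries zero. Each $f\in F_i$ is a unit vector with $\langle f,\phi_i\rangle=k^{-1/2}$. The average of $F_i$ is $k^{-1/2}\phi_i$.

A *staircase of phase* $h\in\mathbb Z/q\mathbb Z$ is a vector $x\in V$ of the form
$$x_i=\alpha_i\,r_i\,f_i,\qquad f_i\in F_i,\qquad r_i=(g-h)\bmod q\in\{0,\dots,p\}\quad(i\in J_g).$$
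It vanishes on its *empty group* $J(x)=J_h$. The staircases form a finite set $X\subset\Sigma\setminus\{0\}$.

Given $x\in X$, define a random successor $x'\in X$ of phase $h+1$. Outside $J(x)$, keep $f_i$ and lower $r_i$ by one. On $J(x)$, set $r_i=p$ and draw $f_i$ uniformly from $F_i$. The expected step $z_x=\mathbb Ex'-x$ has blocks
$$(z_x)_i=-\alpha_if_i\quad(i\notin J(x)),\qquad(z_x)_j=\frac{\alpha_jp}{\sqrt k}\,\phi_j\quad(j\in J(x)). \tag{6}$$

**Perturbed steps.** A decoder need not return a staircase, so we adjust the steps to its outputs. Let $D=\{t\in\mathbb K:|t|\le1/4\}$. For $\tau\in D^X$ and $0<\theta\le1$, define $(w_x)_{x\in X}$ in $V$ by the linear system
$$x+w_x=\theta\,\mathbb E\big[x'+\tau_{x'}w_{x'}\big]\qquad(x\in X). \tag{7}$$
The right-hand side is a contraction for the norm $\max_x\|w_x\|$. So the solution is unique and depends continuously on $(\tau,\theta)$.

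For $\theta=1$, the system reads $w_x=z_x+\mathbb E[\tau_{x'}w_{x'}]$. For any seminorm $\nu$, put $\nu^*=\max_x\nu(z_x)$. Then
$$\nu(w_x)\le\tfrac43\nu^*,\qquad\nu(w_x-z_x)\le\tfrac13\nu^* .$$
We apply this to two families of seminorms. By (6), the seminorm $\|Q_iv_i\|$ has $\nu^*\le\alpha_i$, and the seminorm $|\langle v_i,\phi_i\rangle|$ has $\nu^*=\alpha_ip/\sqrt k$. It follows that

- $\|Q_i(w_x)_i\|\le\frac43\alpha_i$ for all $i\in I$;
- $\|Q_i(w_x)_i\|\ge\big(\sqrt{1-1/k}-\frac13\big)\alpha_i\ge\frac12\alpha_i$ for $i\notin J(x)$;
- $|\langle(w_x)_j,\phi_j\rangle|\ge\frac23\alpha_jp/\sqrt k$ for $j\in J(x)$.

These bounds give (3) with room to spare. By compactness of $D^X$, we can fix $\theta<1$ such that $w_x$ satisfies (3) with $J=J(x)$, for all $x\in X$ and all $\tau\in D^X$. Multiplying all weights $\alpha_i$ by a common positive factor preserves this property, as well as Lemma 3.1.

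**A fixed point.** For $u\in V$, let
$$\tilde R(u)=\min_{v\in\mathcal N}R(u+v).$$
This function is finite and convex, hence continuous. It is coercive because $\mathcal N\perp V$.

On a block with $r_i=p$, condition (3) gives, for all $t\in D$,
$$\|x+tw_x\|\ge\big\|Q_i\big(x_i+t(w_x)_i\big)\big\|\ge\alpha_i\big(p\sqrt{1-1/k}-\tfrac38\big)\ge\alpha_i .$$
After multiplying the weights by a large common factor, we may therefore assume
$$\tilde R(x+tw_x)>\tilde R(0)\qquad\text{for all }x\in X,\ t\in D,\ \tau\in D^X. \tag{8}$$

Consider the set-valued map
$$\tau\longmapsto\prod_{x\in X}\ \operatorname*{argmin}_{t\in D}\ \tilde R\big(x+t\,w_x(\tau)\big)$$
on the compact convex set $D^X$. Its values are non-empty and convex, and its graph is closed. By Kakutani's theorem [15], it has a fixed point $\tau$.

For this $\tau$, choose $x\in X$ maximizing $\tilde R(x+\tau_xw_x)$, and call the maximum $\rho$. Convexity, (7) and (8) give
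$$\tilde R(x+w_x)\le\theta\rho+(1-\theta)\tilde R(0)<\rho=\min_{t\in D}\tilde R(x+tw_x). \tag{9}$$

**The error.** Let $H$ be the operator of Lemma 3.2 for $w=w_x$ and $J=J(x)$. The feasible points of (1) are the vectors $x+tw_x+v$ with $t\in\mathbb K$ and $v\in\mathcal N$. By (9), every solution has $|t|>1/4$. Since $\mathcal N\perp V$, every solution obeys $\|\hat x-x\|\ge\|w_x\|/4$.

Taking traces in Lemma 3.1(i) gives $\sum_{j\in J}\alpha_j^2\ge\frac1{4q}\sum_{i\in I}\alpha_i^2$. Together with (3), this yields
$$\|w_x\|^2\ge\frac{p^2}{4k}\sum_{j\in J}\alpha_j^2\ge\frac{p^2}{16kq}\sum_{i\in I}\alpha_i^2\ge\frac{\|x\|^2}{16kq}.$$
As $kq\le52000\,\delta^{-3}$, we conclude that
$$\frac{\|\hat x-x\|}{\|x\|}\ge\frac1{16\sqrt{kq}}\ge\frac{\delta^{3/2}}{4000}.$$
The bound on $m$ follows from $\dim V\le ks\max_i\sigma_i$. ∎

### 3.4 Proof of Theorem 2.2

Put $\Delta=H^*H-\mathrm{Id}$. If $v$ and $v'$ lie in the span of three elements of $\Sigma$, they share a $(3s,3\sigma)$-sparse support. Hence
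$$|\langle v,\Delta v'\rangle|\le\delta\|v\|\|v'\|. \tag{10}$$

The case $x=0$ is trivial, so let $\|x\|=1$. Then $\|\hat x\|_\Sigma\le\|x\|_\Sigma\le1$. Thus $\hat x=\mathbb Eu$ for a random unit vector $u\in\Sigma$ taking finitely many values.

Put $d=u-x$ and $z=\mathbb Ed=\hat x-x$. Since $Hz=0$, we have $\Delta z=-z$. Since $u$ and $x$ are unit vectors, $\|d\|^2=-2\operatorname{Re}\langle x,d\rangle$. By (10),
$$(\mathbb E\|d\|)^2\le\mathbb E\|d\|^2=-2\operatorname{Re}\langle x,z\rangle=2\,\mathbb E\operatorname{Re}\langle x,\Delta d\rangle\le2\delta\,\mathbb E\|d\| .$$
So $\mathbb E\|d\|\le2\delta$.

Let $d'=u'-x$ be an independent copy of $d$. Both $d$ and $d'$ lie in the span of $x,u,u'$. A second use of (10) gives
$$\|z\|^2=-\langle z,\Delta z\rangle=-\mathbb E\langle d',\Delta d\rangle\le\delta\,(\mathbb E\|d\|)^2\le4\delta^3 .\qquad∎$$

### 3.5 Proof of Proposition 2.3

**Lemma 3.3.** Suppose $\big|\|Gv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ whenever every block $v_i$ is $3\sigma_i$-sparse. Let $|T_i|\le\sigma_i$, let $z_T$ be the restriction of $z$ to the sets $T_i$, and put $P_i=\sigma_i^{-1/2}\|(z_i)_{T_i^c}\|_1$. Then
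$$(1-\delta)\|z_T\|\le\delta\sum_iP_i+\sqrt{1+\delta}\,\|Gz\| .$$
The same holds for vector-valued entries, with Euclidean norms in place of moduli.

*Proof.* In each block, sort the entries outside $T_i$ by decreasing size and cut them into shells of $\sigma_i$ entries. Let $h$ be the restriction of $z$ to the sets $T_i$ and the first shells.

Each later shell $v$ has Euclidean norm at most $\sigma_i^{-1/2}$ times the $\ell_1$-norm of its predecessor. These norms therefore sum to at most $\sum_iP_i$. Also $|\langle Gh,Gv\rangle|\le\delta\|h\|\|v\|$, because $h$ and $v$ have disjoint supports and are jointly $3\sigma_i$-sparse in each block. Hence
$$(1-\delta)\|h\|^2\le\|Gh\|^2\le\sqrt{1+\delta}\,\|h\|\,\|Gz\|+\delta\|h\|\sum_iP_i .$$
The claim follows from $\|z_T\|\le\|h\|$. ∎

Now let $z\in\ker H$, let $T_i=\operatorname{supp}x_i$, and let $S$ be the set of active blocks of $x$.

**(a)** Write $R=\sum_iR_i$ and $y_i=B_iz_i$, so that $\sum_ia_i\otimes y_i=0$. Apply the lemma to $A\otimes\mathrm{Id}$, viewed as acting on one block with the $N$ vector entries $y_i$ and sparsity $s$. With the Cauchy–Schwarz inequality, this gives
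$$\sum_{i\in S}\|y_i\|\le\frac14\sum_{i\notin S}\|y_i\|.$$
Cutting all of $z_i$ into shells shows that $\|y_i\|\le\sqrt{6/5}\,R_i(z_i)$. Applying the lemma to $B_i$ gives $\|(z_i)_{T_i}\|\le\frac14P_i+\frac54\sqrt{6/5}\,\|y_i\|$. Together, these estimates yield
$$\sum_{i\in S}\|(z_i)_{T_i}\|\le\frac14\sum_{i\in S}P_i+\frac38\sum_{i\notin S}R_i(z_i). \tag{11}$$

For $i\in S$, the triangle inequality gives $R_i(x_i+z_i)-R_i(x_i)\ge P_i-2\|(z_i)_{T_i}\|$. Hence
$$R(x+z)-R(x)\ge\frac12\sum_{i\in S}P_i+\frac14\sum_{i\notin S}R_i(z_i).$$
If the right-hand side vanishes, then (11) forces $z=0$.

**(b)** The equation $Hz=0$ splits into one equation per slot. Each involves at most $L\le3s$ blocks, so the lemma applies to it with $\delta=\delta(H)$. Summing over the blocks of one slot, we get
$$\sum_i\sigma_i^{-1/2}\|(z_i)_{T_i}\|_1\le\frac{\delta\sqrt L}{1-\delta}\sum_iP_i .$$
The factor on the right is below $1$. So the slot contributes a positive amount to $R(x+z)-R(x)$ unless $z$ vanishes on its blocks. ∎

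### 3.6 Proof of Proposition 2.5

We hide an identity matrix between two orthogonal row spaces. A similar device appears in constructions of tensor product codes that are not robustly testable [16].

Put $\varepsilon=\delta^2/9$ and $K=(2L+1)s$. Split the rows of a Haar-distributed orthogonal $K\times K$ matrix into $U_0$, $U_1$ and $U_2$, with $s$, $Ls$ and $Ls$ rows.

By [17,18], any fixed $r$ rows of such a matrix, multiplied by $\sqrt{K/r}$, have $\delta_t\le\varepsilon/2$ with probability at least $3/4$ once $r\ge C_\varepsilon t\log(eK/t)$. Taking $L$ large in terms of $\varepsilon$ alone, we can therefore arrange that
$$\delta_{3s}(\sqrt2U_1)\le\varepsilon,\qquad\delta_{3s}(\sqrt2U_2)\le\varepsilon.$$
For every $3s$-sparse $v$, it follows that $\|U_0v\|^2=\|v\|^2-\|U_1v\|^2-\|U_2v\|^2\le\varepsilon\|v\|^2$.

Let $F\in\mathbb R^{s\times s^2}$ have disjointly supported rows, each with $s$ entries equal to $s^{-1/2}$. Define
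$$A=\begin{pmatrix}\mathrm{Id}_s&U_0\\0&\sqrt2U_1\end{pmatrix},\qquad B=\begin{pmatrix}\mathrm{Id}_{s^2}&F^TU_0\\0&\sqrt2U_2\end{pmatrix}.$$
Note that $F^T$ is an isometry. On a $3s$-sparse vector $(u,v)$, either matrix changes the squared norm by at most
$$2\sqrt\varepsilon\,\|u\|\|v\|+2\varepsilon\|v\|^2\le\delta\,\|(u,v)\|^2.$$

Write signals as matrices whose rows are the blocks, so that $H$ acts as $X\mapsto AXB^T$. Set
$$X=\begin{pmatrix}F&0\\0&0\end{pmatrix},\qquad X'=\begin{pmatrix}0&0\\0&\mathrm{Id}_K\end{pmatrix}.$$
The signal $X$ has $s$ active blocks, each $s$-sparse. The relations $U_0U_0^T=\mathrm{Id}$ and $U_iU_j^T=0$ for $i\ne j$ give $AX'B^T=AXB^T$.

Every basis pursuit solution therefore has $\|\hat X\|_1\le\|X'\|_1=K$, and so $\langle\hat X,X\rangle\le K/\sqrt s$. Since $\|X\|_F^2=s$,
$$\frac{\|\hat X-X\|_F}{\|X\|_F}\ge\frac{\langle X-\hat X,X\rangle}{s}\ge1-\frac{2L+1}{\sqrt s}.\qquad∎$$

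## 4. Conclusion

The HiRIP suffices for exact recovery by thresholding with any number of slots. For a fixed convex program it does not: below order $\delta^2s$ slots, every mixing matrix leaves a worst-case relative error of order $\delta^{3/2}$. In grouped random access, this number of slots is sharp.

These are statements about what the HiRIP can guarantee. They do not assert that convex programs fail for random block operators, and the staircase signals, although non-negative, have unequal amplitudes. For $s\ll N$ we have not determined the exact order of the number of slots at which the floor vanishes. For $\delta\le1/5$ it lies between $\delta^2s$ and $s\log(eN/s)$, up to constants.

## References

[1] B. Groß, A. Flinth, I. Roth, J. Eisert, G. Wunder, *Hierarchical sparse recovery from hierarchically structured measurements with application to massive random access*, arXiv:2105.03169.

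[2] A. Flinth, B. Groß, I. Roth, J. Eisert, G. Wunder, *Hierarchical isometry properties of hierarchical measurements*, arXiv:2005.10379.

[3] I. Roth, M. Kliesch, A. Flinth, G. Wunder, J. Eisert, *Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements*, arXiv:1612.07806.

[4] P. Sprechmann, I. Ramírez, G. Sapiro, Y. Eldar, *C-HiLasso: A collaborative hierarchical sparse modeling framework*, arXiv:1006.1346.

[5] A. Bastounis, A. C. Hansen, *On the absence of the RIP in real-world applications of compressed sensing and the RIP in levels*, arXiv:1411.4449.

[6] Y. Traonmilin, R. Gribonval, *Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all*, arXiv:1510.00504.

[7] Y. Traonmilin, R. Gribonval, S. Vaiter, *A theory of optimal convex regularization for low-dimensional recovery*, arXiv:2112.03540.

[8] M. Celentano, A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, arXiv:1903.10603.

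[9] B. Tan, A. Yang, C. Rush, *Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs*, arXiv:2608.07432.

[10] A. Argyriou, R. Foygel, N. Srebro, *Sparse prediction with the k-support norm*, NIPS 2012.

[11] A. Marcus, D. Spielman, N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. 182 (2015).

[12] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, *Uniform sampling for matrix approximation*, ITCS 2015.

[13] S. Nitzan, A. Olevskii, A. Ulanovskii, *Exponential frames on unbounded sets*, Proc. Amer. Math. Soc. 144 (2016).

[14] E. Candès, *The restricted isometry property and its implications for compressed sensing*, C. R. Math. 346 (2008).

[15] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J. 8 (1941).

[16] P. Valiant, *The tensor product of two codes is not necessarily robustly testable*, APPROX-RANDOM 2005.

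[17] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. 28 (2008).

[18] S. Dasgupta, A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms 22 (2003).
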